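# The Price of Not Sharing the Critic in Decentralized Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what is lost when the agents of a decentralized actor–critic method keep their critics to themselves. Each of $N$ agents runs $n$ episodes and exchanges $B$ bits. The critic is linear or a linearized deep network, with radius $W$, residual error $\sigma$ and heterogeneity $Z$ across agents. Under mild side conditions, the minimax squared error of the team policy gradient is, up to constants,

$$\min\Big\{\sigma^2,\ \frac1{Nn}\Big(\sigma^2+\frac{Z^2}{n}+\frac{W^2}{Nn}+\frac{W^2}{n+B}\Big)\Big\}.$$

The lower bound holds for every interactive protocol, already for a policy with one parameter, and it also applies to finding a stationary point. The formula shows when local critics are optimal, and when they reduce the speed-up from $N$ to $\sqrt N$. For ReLU critics outside the linearized regime, the price can be exponential: dividing $B$ by a constant raises the number of episodes needed to find an optimal policy from nearly linear in the horizon $H$ to $\Omega(2^H)$.

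## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with private rewards and private data look for one policy that is good for the team. The policy is the only object on which they must agree, and it may be small. The value function used to learn it may be much larger. This raises a basic design question: must communication scale with the actor, or with the critic?

### A. Background on Critics

A policy gradient can be estimated without bias from returns alone. Subtracting a learned value function, the critic, can reduce the variance by a large factor [8]. Statisticians use the same device under the name of regression adjustment, where the gain is governed by the prediction error of the fitted model [9]. These results show that a good critic is sufficient for low variance. They leave open whether a method could obtain the same gain without transmitting or storing one.

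### B. Decentralized Actor–Critic Learning

Many decentralized actor–critic methods run a consensus step on the critic [2]–[4], and recent federated methods share a critic representation [6]. A second design keeps critics local and exchanges only policy parameters [5]. Ren, Bastianello, Parisini and Malikopoulos [1] develop this design with local training and multi-layer neural critics. Their messages do not grow with the critic, and their error bound depends on its radius and approximation quality.

In that design, each agent pays the whole cost of learning a critic from its own samples. We ask whether a better protocol could avoid this cost with equally little communication.

### C. Overview of This Work

We answer the question with matching upper and lower bounds. The contributions are the following.

- *Minimax rate:* We find the optimal policy-gradient error in terms of agents, episodes, bits, critic radius and heterogeneity (Theorems 1 and 2). For the common part of the critic, one bit is worth as much as one local episode, up to constants.
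- *Arbitrary protocols:* The lower bound allows adaptive exploration, unlimited computation and arbitrary interaction. Its communication term persists even if a coordinator is given the true critic parameter.
- *Compressed critics:* A sketched critic attains the rate with a coordinator. On any bounded-degree network it does so within a logarithmic factor.
- *Exponential separation:* With ReLU critics, a budget below a constant fraction of the critic's description length can force exponentially many episodes (Theorem 3).
- *Memory:* A single learner obeys the same law, with stored bits in place of transmitted bits (Corollary 2).

### D. Comparison with the State of the Art

**Table I.** Comparison with related results.

| Reference | Shared information | Output | Lower bound holds for |
|---|---|---|---|
| [2]–[4] | critic, in some cases reward signals | policy | – |
| [1], [5] | policy parameter | policy | – |
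| [7] | $Q$-table updates | $Q$-table | $Q$-learning-type methods |
| [10] | arbitrary bits | value function | one-round protocols |
| This work | arbitrary bits | policy or its gradient | all interactive protocols |

The lower bounds in [7], [10] concern high-dimensional outputs, as do the standard bounds for distributed estimation [11], [12]. In our hard instance the output is one number. The critic is a nuisance parameter that does not affect the answer, and yet it must be transmitted. To our knowledge, no earlier lower bound shows this.

The closest technical work concerns inner products. Linear communication is needed for the gap-Hamming problem [13], and the cost of estimating a correlation is known [14]. Rao and Yehudayoff [15] use an encoding argument to prove Fourier decay for inner products on large rectangles of the Boolean cube. Our Lemma 2 is a Gaussian counterpart, derived from the sharp Hausdorff–Young inequality [16]. We turn it into a Fisher information bound that is uniform in the noise level and therefore adds over any number of agents. The decomposition of Fisher information over agents follows [12].

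The algorithm combines random projections, online least squares [17] and a shared-plus-local parametrization [18]. Theorem 3 combines a combination lock [19] with the classical discrepancy argument for parities [20].

*Notation.* Norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change between occurrences. For networks, they may also depend on the degree bound.

## II. Problem Formulation

### A. System Model and Policy Structure

We consider a Markov decision process with horizon $H$, discount $\gamma\in(0,1]$, a measurable state space and a finite joint action space. The time index is part of the state. As in [1, Algorithm 1], each agent generates its own trajectories. It sees the states, the actions and its own possibly random rewards $r^i_t$.

For a known policy class $\pi_\omega$, $\omega\in\mathbb R^d$, set

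$$G^i_t=\sum_{l=t}^{H-1}\gamma^{l-t}r^i_l,\qquad J_i(\omega)=\mathbb E_{\pi_\omega}G^i_0,\qquad J=\frac1N\sum_{i=1}^NJ_i .$$

**Assumption 1.** Rewards satisfy $|r^i_t|\le R_{\max}$.

**Assumption 2.** The score $\psi_\omega=\nabla_\omega\ln\pi_\omega$ satisfies $\|\psi_\omega(a|s)\|\le1$ and $\|\nabla_\omega\psi_\omega(a|s)\|\le1$.

Any finite bounds in Assumption 2 reduce to these by rescaling $\omega$.

### B. Communication Setup

In an *$(n,B)$-protocol*, each agent runs at most $n$ episodes and sends or receives at most $B$ bits in total. It may choose actions by any rule that depends on what it has seen. Communication takes place between episodes. Computation is unlimited, public and private coins are allowed, and a designated agent produces the output.

The *local transcript* of an agent is the string of bits it has sent and received. This string and the public coins determine the direction and the link of its next exchange, so silence carries no information.

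A protocol *with a coordinator* may use one extra node that is linked to all agents. This node has no samples and no limit on its communication. It can simulate any graph, so we prove the lower bounds in this stronger model. For the decentralized upper bound we assume the following.

**Assumption 3.** The communication graph is connected and undirected, and its degrees are bounded by a constant.

## III. Algorithm Design

### A. Approximation of the Value Function

The critic is $\langle\theta,\varphi(s)\rangle$, for known features $\varphi(s)\in\mathbb R^p$ of arbitrary dimension. We scale the features so that $\sum_t\gamma^{2t}\|\varphi(s_t)\|^2\le1$ along every episode.

**Assumption 4.** There are known $\sigma>0$ and $W,Z\ge0$ with the following property. For every $\omega$, there exist $\bar\theta,\theta^1,\dots,\theta^N$ such that, under $\pi_\omega$ and for every $i$,

$$\|\bar\theta\|\le W,\qquad\|\theta^i-\bar\theta\|\le Z,\qquad\sum_t\gamma^t\big\|G^i_t-\langle\theta^i,\varphi(s_t)\rangle\big\|_{L^2}\le\sigma .$$

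**Remark 1.** A wide multi-layer network trained near its initialization is close to its linearization [21], whose features are the parameter gradients. This is the regime of [1], and $W$ corresponds to the projection radius used there. The number $\sigma$ collects the randomness of returns and all approximation error.

### B. Proposed Algorithm

We describe one gradient evaluation at a common parameter $\omega$. It has a sketch dimension $k$, with $k=0$ or $k\ge n$, and uses two operations.

- *Sketch.* The public coins give $\Pi\in\mathbb R^{k\times p}$ with independent $\mathcal N(0,1/k)$ entries. Let $S(y)=\Pi y$ if $\|\Pi y\|\le2\|y\|$, and $S(y)=0$ otherwise. The extended feature is $\chi(s)=(S(\varphi(s)),\varphi(s))$.
- *Rounding.* For $u\in\mathbb R^k$, the map $Q_h(u)$ rounds each coordinate, independently and without bias, to a neighboring multiple of $h/\sqrt k$.

We write $\mathrm{Proj}$ for the projection onto the ball of radius $2W$ in $\mathbb R^k$.

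**Algorithm 1: Critic relay.** Set $u=0\in\mathbb R^k$ and visit the agents in depth-first order along a spanning tree. Agent $i$ does the following.

1. Set $w=(u,0)\in\mathbb R^k\times\mathbb R^p$.
2. Repeat $n$ times: run an episode of $\pi_\omega$, set $e_t=G^i_t-\langle w,\chi(s_t)\rangle$, and compute
$$g=\sum_t\gamma^te_t\,\psi_\omega(a_t|s_t),\qquad w\leftarrow w+\frac15\sum_t\gamma^{2t}e_t\,\chi(s_t).$$
3. Round the mean of its $n$ vectors $g$ to the grid of spacing $\sigma/\sqrt{Nnd}$, and add it to a running sum.
4. Let $u^{\rm out}$ be the first block of $w$. Pass on the running sum and $u=Q_h(\mathrm{Proj}\,u^{\rm out})$, with $h=W\sqrt{n/k}$.

The final sum divided by $N$ is the estimate $\hat g$, which is broadcast along the tree. For $k=0$ the critics are entirely local.

If a coordinator is available, it stores $u$ and the running sum. It sends $u^{\rm in}=Q_W(u)$, from which the agent starts. The agent forms $\Delta=u^{\rm out}-u^{\rm in}$ and returns $Q_h(\Delta)$, where $h$ is the least number $2^jW/k\ge\|\Delta\|$ with integer $j\ge0$. The coordinator then sets $u\leftarrow\mathrm{Proj}(u+\frac12Q_h(\Delta))$.

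## IV. Complexity Analysis and Discussion

Define

$$\Gamma(n,B)=\sigma^2+\frac{Z^2}n+\frac{W^2}{Nn}+\frac{W^2}{n+B}.$$

Let $B_0=Cd\log\big(2NndH(1+(R_{\max}+W)/\sigma)\big)$. This is the cost of a few messages of the size of a policy parameter.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $B\ge0$. For a suitable $k$, Algorithm 1 with a coordinator is an $(n,B_0+B)$-protocol with*

$$\mathbb E\|\hat g-\nabla J(\omega)\|^2\le C\,\frac{\Gamma(n,B)}{Nn}.$$

*Without a coordinator and under Assumption 3, the same holds with $\Gamma\big(n,B/\log(2+B/n)\big)$ in place of $\Gamma(n,B)$.*

Our main result shows that no protocol does better.

**Theorem 2.** *Let $n\ge C\ln(2N)$ and $R_{\max}^2\ge C\,\Gamma(n,B)\ln(2Nn)$, and put*

$$\varepsilon_\star=c\,\min\Big\{\sigma^2,\frac{\Gamma(n,B)}{Nn}\Big\}.$$

*There are features and a policy class with $d=1$ for which the following holds. For every $(n,B)$-protocol with a coordinator and output $\hat\omega$, some instance satisfying Assumptions 1, 2 and 4 has*

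$$\mathbb P\big(|\nabla J(\hat\omega)|^2\ge\varepsilon_\star\big)\ge2/5 .$$

*If the output is an estimate $\hat g$, the same statement holds for $|\hat g-\nabla J(0)|^2$.*

*With $\sigma^2+W^2/(n+B)$ in place of $\Gamma(n,B)$, both bounds hold even when all agents have the same reward law and the coordinator is told $\bar\theta$.*

Assumptions 2 and 4 imply $\|\nabla J\|\le\sigma$, so the estimate $0$ has squared error at most $\sigma^2$. Under the conditions of Theorem 2, the two theorems therefore give the minimax rate whenever $B\ge2B_0$.

The next result concerns global optimality with a nonlinear critic.

**Theorem 3.** *Let $p\ge8n(H+1)$. There is a family of finite problems, indexed by $a^\star\in\{0,1\}^H$ and a nonzero $v\in\{0,1\}^p$, with two actions and identical rewards in $\{0,1\}$. The unique optimal action sequence is $a^\star$, and it is optimal among all policies. At each stage, the value function of any policy that depends only on time is a one-hidden-layer ReLU network whose $p$ units share the weight vector $v$. Moreover:*

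1. *With $B=5p$, a path of $\lceil p\ln(10p)\rceil+H$ agents, each running one episode, finds $a^\star$ with probability at least $0.9$.*
2. *With $B\le p/8$, every $(n,B)$-protocol finds $a^\star$ with probability at most $3Nn\,2^{-H}$ on some member of the family. This holds even with a coordinator that knows $v$.*

For $n=1$ and $p=8(H+1)$, the two cases require $\mathcal O(H\log H)$ and $\Omega(2^H)$ episodes, respectively.

**Corollary 1.** *Suppose $-LI\preceq\nabla^2J\preceq-(L/\kappa)I$ on a known compact convex set of diameter $D$ that contains a stationary point. Let $\varepsilon\le L^2D^2$. Run $K=\lceil\kappa\ln(2LD/\sqrt\varepsilon)\rceil$ projected ascent steps of size $1/L$, each using a call to Algorithm 1 with mean squared error at most $\varepsilon/(4\kappa^2)$. Then $\mathbb E\|\nabla J(\omega_K)\|^2\le\varepsilon$.*

**Corollary 2.** *Consider one learner, with $Z=0$, that runs $T$ episodes and retains $M$ bits between episodes. Let $C\ln(2T)\le M\le T$ and $R_{\max}^2\ge C(\sigma^2+W^2/M)\ln(2T)$. The conclusions of Theorem 2 hold with*

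$$\varepsilon_\star=c\min\big\{\sigma^2,(\sigma^2+W^2/M)/T\big\}.$$

*Conversely, $M+B_0$ bits and read-only public coins suffice for gradient error $C(\sigma^2+W^2\log M/M)/T$.*

All proofs are in the appendices.

### A. Discussion

*a) Sample complexity.* The instances of Theorem 2 satisfy the hypothesis of Corollary 1 with $\kappa=2$. Take bounded $\kappa$, $\varepsilon\le c\sigma^2$ and $B\ge2KB_0$. Within the range of Theorem 2, the optimal number of episodes per agent for $\mathbb E\|\nabla J\|^2\le\varepsilon$ is, up to logarithmic factors,

$$\frac{\sigma^2}{N\varepsilon}+\frac Z{\sqrt{N\varepsilon}}+\frac W{N\sqrt\varepsilon}+\min\Big\{\frac W{\sqrt{N\varepsilon}},\frac{W^2}{N\varepsilon B}\Big\}.$$

*b) Comparison with [1].* Local critics, the case $k=0$, are optimal up to constants in three regimes:

- $Z\gtrsim W$, so the agents' values differ as much as the class allows;
- $n\gtrsim W^2/\sigma^2$, so each agent can learn its own critic;
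- $B\lesssim n$, so the budget is too small to help.

These regimes justify the architecture of [1]. Outside them, local critics can lose a factor of order $N$ in squared error.

A method that exchanges $K$ policy parameters at $b$ bits per coordinate has $B=\mathcal O(Kdb)$. If this is below $W/\sqrt{N\varepsilon}$, each agent needs $\Omega(W/\sqrt{N\varepsilon})$ episodes in the worst case. No choice of local solver, number of local steps or temporal-difference scheme changes this.

*c) Approximation error.* The approximation error enters through $\sigma^2/(Nn)$ and creates no error floor. By Corollary 2, however, limited capacity has a permanent cost in variance for every learner, including those with no explicit critic.

*d) Scope.* The lower bounds are worst-case statements, and their instances have high-dimensional states. For general nonconcave objectives, Theorem 2 remains valid but we do not match it. We count bits and episodes, and Algorithm 1 is not optimized for latency.

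## V. Concluding Remarks

We determined the optimal trade-off between local samples and communication for policy-gradient estimation with a bounded-norm critic. In the worst case, a critic helps an agent only to the extent that the agent learns it or receives it. For nonlinear critics, this can separate efficient learning from exhaustive search.

Two questions remain open. The first is whether the logarithmic factor is necessary on sparse networks. The second is how the critic term interacts with the number of ascent steps for general nonconcave objectives.

## Appendix A. Variance of the Gradient Estimator

For an episode of agent $i$, let $\ell(w)=\sum_t\gamma^{2t}(G^i_t-\langle w,\chi(s_t)\rangle)^2$.

**Lemma 1.** *Let an episode start from $w$ and update it to $w^+$. Given the past, $g$ has mean $\nabla J_i(\omega)$. Moreover, for every $w'$,*

$$\mathbb E\|g\|^2\le6\sigma^2+4\,\mathbb E\ell(w),\tag{1}$$

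$$\ell(w)\le4\ell(w')+10\big(\|w-w'\|^2-\|w^+-w'\|^2\big).\tag{2}$$

*Proof.* The score $\psi_t=\psi_\omega(a_t|s_t)$ has conditional mean zero. The first claim is therefore the likelihood-ratio formula with a baseline.

Put $V_t=\langle\theta^i,\varphi(s_t)\rangle$ and write

$$g=\sum_t\gamma^t\psi_t(G^i_t-V_t)+\sum_t\gamma^t\psi_t\big(V_t-\langle w,\chi(s_t)\rangle\big).$$

The first sum has $L^2$ norm at most $\sigma$, by Minkowski's inequality. The second is a sum of martingale differences, so its second moment is at most $2\sigma^2+2\mathbb E\ell(w)$. This gives (1).

For (2), let $A$ have rows $\gamma^t\chi(s_t)$, so that $\|A\|^2\le5$. Let $e,e'$ be the residual vectors at $w,w'$, with entries weighted by $\gamma^t$. Then $w^+=w+A^\top e/5$ and $A(w-w')=e'-e$. Hence

$$\|w^+-w'\|^2-\|w-w'\|^2\le-\tfrac15\|e\|^2+\tfrac25\langle e,e'\rangle\le-\tfrac1{10}\|e\|^2+\tfrac25\|e'\|^2.\qquad\square$$

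*Proof of Theorem 1.* The $Nn$ errors $g-\nabla J_i(\omega)$ are martingale differences. Rounding in step 3 changes $\hat g$ by at most $\sigma/\sqrt{Nn}$. By (1), it suffices to bound the average $\bar\ell$ of $\mathbb E\ell(w)$ over all episodes by $C\Gamma$.

Take $k=\lfloor cB\rfloor$ with a coordinator and $k=\lfloor cB/\log(2+B/n)\rfloor$ without one. If $k<n$ or $W<\sigma$, use $k=0$ instead. In that case (2) with $w'=\theta^i$ gives $\bar\ell\le4\sigma^2+10(W+Z)^2/n$, which suffices. From now on, $k\ge n$ and $W\ge\sigma$.

*Sketch error.* For fixed $y,y'$, the variable $\langle\Pi y,\Pi y'\rangle$ has mean $\langle y,y'\rangle$ and variance at most $2\|y\|^2\|y'\|^2/k$. By Chebyshev's inequality, $S$ truncates a given vector with probability at most $2/(9k)$. Therefore

$$\mathbb E\big(\langle S(y),S(y')\rangle-\langle y,y'\rangle\big)^2\le3\|y\|^2\|y'\|^2/k .$$

The episodes are independent of $\Pi$. Thus $u^\star=S(\bar\theta)$ satisfies $\|u^\star\|\le2W$ and

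$$\mathbb E\,\ell(u^\star,\theta^i-\bar\theta)\le2\sigma^2+6W^2/k .$$

Let $u^{\rm in}$ be the vector received by agent $i$. Summing (2) over its episodes gives, for any $u'$,

$$\sum\ell(w)\le4\sum\ell(u',\theta^i-\bar\theta)+10\big(Z^2+\|u^{\rm in}-u'\|^2-\|u^{\rm out}-u'\|^2\big).\tag{3}$$

The coordinates of $Q_h(u)-u$ are independent and centered, with variance at most $h^2/(4k)$.

*Without a coordinator.* Take $u'=u^\star$. Projection does not increase the distance to $u^\star$. Each rounding increases its expected square by at most $W^2n/(4k)$. Summing (3) over the agents gives

$$\bar\ell\le C\Big(\sigma^2+\frac{Z^2}n+\frac{W^2}{Nn}+\frac{W^2}k\Big).\tag{4}$$

*With a coordinator.* Take $u'=u^\star+(u^{\rm in}-u)$. The added term is centered and independent of the agent's episodes, so it raises the comparator's expected loss by at most $W^2/k$.

The difference of squares in (3) is now $A_0-A_1$, where $A_0=\|u-u^\star\|^2$ and $A_1=\|u+\Delta-u^\star\|^2$. The choice of $h$ gives $\mathbb E\|Q_h(\Delta)-\Delta\|^2\le\|\Delta\|^2+W^2/k^2$. Averaging over this rounding and using the parallelogram identity, the next iterate $u^+$ satisfies

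$$\mathbb E\|u^+-u^\star\|^2\le\tfrac12A_0+\tfrac12A_1+W^2/(4k^2).$$

Hence $A_0-A_1\le2(A_0-\mathbb E\|u^+-u^\star\|^2)+W^2/(2k^2)$. This telescopes over the agents and gives (4) again. Since $k\ge n$, inequality (4) is the required bound in both cases.

*Bits.* For integer $L\ge1$, at most $(2e(L+1))^k$ points of $\mathbb Z^k$ have $\ell_1$ norm at most $Lk$. So $Q_h(u)$ takes $\mathcal O(k\log(2+\|u\|/h))$ bits. This is $\mathcal O(k\log(2k/n))$ for the relay and $\mathcal O(k)$ with a coordinator.

Inequality (2) with $w'=0$ gives $\|w\|^2\le9W^2+nH^3R_{\max}^2$, and $\|g\|\le H^2R_{\max}+\sqrt{5H}\|w\|$. The gradient messages and the index $j$ therefore fit in $B_0+\mathcal O(\log k)$ bits. Each tree edge is used a bounded number of times, so a small enough $c$ meets the budget. $\square$

## Appendix B. An Inner Product Given a Transcript

In this appendix, $m\ge14$, and $x\sim\mathcal N(0,I_m)$ and $v\sim\mathcal N(0,I_m/m)$ are independent. We are given at most $2^m$ pairs of measurable functions $f_j,b_j:\mathbb R^m\to[0,1]$ such that

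$$\sum_jf_j(x)b_j(v)=1\qquad\text{for all }x,v.\tag{5}$$

The index $j$ will be a local transcript. Put $F_j(w)=\mathbb E_x[f_j(x)e^{\mathrm i\langle x,w\rangle}]$.

**Lemma 2.** *For all $\xi\neq0$, we have $\sum_j\mathbb E_v\big[b_j(v)|F_j(\xi v)|\big]\le\min\{1,C|\xi|^{-7}\}$.*

*Proof.* The bound $1$ follows from (5).

For the other bound, let $r=m/7\ge2$ and $1/r+1/r'=1$. For the transform $\hat\eta(w)=\int\eta(x)e^{\mathrm i\langle x,w\rangle}dx$ on $\mathbb R^m$, Beckner's inequality [16] states that

$$\|\hat\eta\|_r\le(2\pi)^{m/r}\big(r'^{1/r'}/r^{1/r}\big)^{m/2}\|\eta\|_{r'} .$$

Let $\eta$ be $f_j$ times the standard Gaussian density, so that $\hat\eta=F_j$. We have $r'^{1/r'}\le e^{1/r}$ and

$$\|\eta\|_{r'}\le\|\eta\|_\infty^{1/r}\|\eta\|_1^{1/r'}\le(2\pi)^{-m/(2r)}(\mathbb Ef_j)^{1/r'} .$$

The density of $\xi v$ is at most $(m/(2\pi\xi^2))^{m/2}$. Combining these facts,

$$\big(\mathbb E_v|F_j(\xi v)|^r\big)^{1/r}\le\Big(\frac{em}{r\xi^2}\Big)^{m/(2r)}(\mathbb Ef_j)^{1/r'}=\Big(\frac{7e}{\xi^2}\Big)^{7/2}(\mathbb Ef_j)^{1/r'} .$$

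By Hölder's inequality and $b_j\le1$, the $j$-th term of the sum is at most $(7e/\xi^2)^{7/2}(\mathbb Eb_j\,\mathbb Ef_j)^{1/r'}$. The products $\mathbb Eb_j\,\mathbb Ef_j$ sum to $1$. Their $1/r'$-th powers therefore sum to at most $(2^m)^{1/r}=2^7$. $\square$

The next lemma is a local form of Glaeser's inequality.

**Lemma 3.** *If $q\ge0$ is $C^5$ on $\mathbb R$, $q(y)>0$ and $h>0$, then*

$$\frac{q'(y)^2}{q(y)}\le C\Big(h^{-3}\int_{y-h}^{y+h}q+h^3\|q^{(5)}\|_\infty\Big).$$

*Proof.* By translation and scaling, take $y=0$ and $h=1$. Call the bracket $K$.

The degree-four Taylor polynomial of $q$ has $L^1[-1,1]$ norm at most $CK$, so its coefficients are at most $CK$ in size. Hence, for some $\Lambda\le CK$, we have $q(0)\le\Lambda$ and $|q''|\le\Lambda$ on $[-1,1]$.

For $0\le t\le1$, it follows that $0\le q(\pm t)\le q(0)\pm tq'(0)+\Lambda t^2/2$. Taking $t=\sqrt{q(0)/\Lambda}$ gives $|q'(0)|\le\frac32\sqrt{\Lambda q(0)}$. $\square$

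**Lemma 4.** *Let $0<\nu\le1$, let $\phi_\nu$ be the $\mathcal N(0,\nu^2)$ density, and set $q_j(y,v)=\mathbb E_x[f_j(x)\phi_\nu(y-\langle x,v\rangle)]$. With the convention $0/0=0$, for every $y$,*

$$\sum_j\mathbb E_v\Big[b_j(v)\frac{(\partial_yq_j(y,v))^2}{q_j(y,v)}\Big]\le\frac C{(1+|y|)^2}.$$

*The constant does not depend on $\nu$ or $m$.*

*Proof.* Fourier inversion gives $\|\partial_y^5q_j(\cdot,v)\|_\infty\le\int|\xi|^5|F_j(\xi v)|d\xi$. By Lemma 2,

$$\sum_j\mathbb E_v\big[b_j(v)\|\partial_y^5q_j(\cdot,v)\|_\infty\big]\le C .$$

By (5), $\sum_j\mathbb E_v[b_jq_j]$ is the density of $\langle x,v\rangle$ plus independent $\mathcal N(0,\nu^2)$ noise. This variable has a bounded fourth moment. For $h\le1$, it lies in $[y-h,y+h]$ with probability at most $C(1+|y|)^{-4}$.

Apply Lemma 3 to each $q_j(\cdot,v)$ with $h^3=(1+|y|)^{-2}$. Multiplying by $b_j(v)$, summing and averaging proves the claim. $\square$

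## Appendix C. Fisher Information of a Protocol

In the *passive model*, agent $i$ is handed a data set $D_i$ of $\bar n$ independent triples $(x,a,y)$, where

$$x\sim\mathcal N(0,I_p),\qquad a\text{ is uniform on }\{\pm1\},\qquad y=\langle x,v^i\rangle+\lambda a+\nu\zeta .\tag{6}$$

Here $\zeta$ is standard normal, $x,a,\zeta$ are independent, and $\lambda$ is the unknown parameter.

**Lemma 5.** *Let all $v^i$ equal $v\sim\mathcal N(0,\rho^2I_p/p)$. Suppose $p\ge2(\bar n+B+14)$ and $0<\nu\le\rho/2$. Let each agent exchange at most $B+1$ bits with a coordinator that knows $v$. At every $\lambda$, the Fisher information in $v$, the public coins and the full transcript together is at most $CN\bar n/\rho^2$.*

*Proof.* Fix the public coins.

*Step 1: the information adds over agents.* Temporarily give agent $i$ its own parameter $\lambda_i$. A full transcript $\mathsf t$ with local transcripts $j_1,\dots,j_N$ has probability

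$$\mathbb P(\mathsf t\mid v)=c(\mathsf t,v)\prod_i\alpha_i(j_i,v,\lambda_i),\qquad\alpha_i(j,v,\lambda_i)=\mathbb E[f_i(j,D_i)\mid v].$$

Here $c$ accounts for the coordinator's choices. The number $f_i(j,D_i)\in[0,1]$ is the probability that agent $i$ sends its bits of $j$ when fed the incoming bits of $j$.

Since $\nu>0$, each $\alpha_i$ is smooth in $\lambda_i$, and is either positive or identically zero. Differentiating $\sum_{\mathsf t}\mathbb P(\mathsf t\mid v)=1$ in $\lambda_i$ and $\lambda_{i'}$, for $i\ne i'$, shows that the scores $\partial\ln\alpha_i$ are orthogonal. At $\lambda_1=\dots=\lambda_N=\lambda$, the information is thus $\sum_iI_i$, where

$$I_i=\sum_j\mathbb E_v\Big[b_i(j,v)\frac{(\partial_\lambda\alpha_i(j,v,\lambda))^2}{\alpha_i(j,v,\lambda)}\Big],\qquad b_i(j,v)=\sum_{\mathsf t:\,j_i=j}c(\mathsf t,v)\prod_{i'\ne i}\alpha_{i'} .$$

The number $b_i(j,v)$ is the probability of $j$ when agent $i$ is replaced by one that simply sends its bits of $j$. Hence $b_i\le1$. Also $\sum_jf_i(j,D_i)b_i(j,v)=1$ for all $D_i$ and $v$, and $j$ takes at most $2^{B+2}$ values.

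*Step 2: reduction to one sample.* Fix $i$ and stack its data as $y=Xv+\lambda a+\nu\zeta$. Choose an orthogonal matrix $O$, depending only on $a$, with $Oa=\sqrt{\bar n}\,e_1$. Then $a$, $OX$, $O\zeta$ and $v$ are independent, and only the first entry of $Oy$ involves $\lambda$.

Let $x_1,\dots,x_{\bar n}$ be the rows of $OX$. Let $P$ be the projection onto the span of $x_2,\dots,x_{\bar n}$, and set

$$U=\big(a,\ (x_l,(O\zeta)_l)_{l\ge2},\ Px_1,\ Pv\big).$$

The joint law of $(U,v)$ does not depend on $\lambda$. Put $m=p-\bar n+1\ge p/2\ge B+14$ and $\rho'=\rho\sqrt{m/p}\ge\rho/\sqrt2$.

Given $U$, identify the range of $I-P$ with $\mathbb R^m$. The vectors $\tilde x=(I-P)x_1$ and $\tilde v=(I-P)v/\rho'$ are then distributed as $x$ and $v$ in Appendix B. Define

$$z=\frac{(Oy)_1-\langle Px_1,Pv\rangle}{\rho'}=\langle\tilde x,\tilde v\rangle+\frac\nu{\rho'}(O\zeta)_1+t,\qquad t=\frac{\lambda\sqrt{\bar n}}{\rho'} .$$

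The data $D_i$ are a fixed function of $(U,\tilde x,z)$, and $v$ is a fixed function of $(U,\tilde v)$. For each value of $(U,z)$, the functions $f_i(j,\cdot)$ of $\tilde x$ and $b_i(j,\cdot)$ of $\tilde v$ therefore satisfy (5).

Let $q_j^{U,z}$ be the corresponding functions of Lemma 4, with noise level $\nu/\rho'\le1$. Then

$$\alpha_i(j,v,\lambda)=\mathbb E\Big[\int q_j^{U,z}(z-t,\tilde v)\,dz\ \Big|\ v\Big].$$

We may differentiate under the integral, because $f_i$ is bounded and the kernel is Gaussian. The Cauchy–Schwarz inequality gives

$$\frac{(\partial_\lambda\alpha_i)^2}{\alpha_i}\le\frac{\bar n}{\rho'^2}\,\mathbb E\Big[\int\frac{(\partial_yq_j^{U,z})^2}{q_j^{U,z}}(z-t,\tilde v)\,dz\ \Big|\ v\Big].$$

Multiply by $b_i(j,v)$, sum over $j$ and average. Applying Lemma 4 for each $(U,z)$ yields

$$I_i\le\frac{C\bar n}{\rho'^2}\int\frac{dz}{(1+|z-t|)^2}\le\frac{C\bar n}{\rho^2}.\qquad\square$$

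## Appendix D. Main Result

*Proof of Theorem 2.* Write $\Gamma=\Gamma(n,B)$, $\bar n=8n$ and $\beta=\sigma/4$.

*Step 1: the instances.* The initial state is $x\sim\mathcal N(0,I_p)$, with feature $\varphi(x)=x/(2\sqrt p)$. The action is $(a^1,a^2)\in\{\pm1\}^2$, and agent $i$ receives

$$r^i_0=\langle x,v^i\rangle+\lambda a^1+\beta a^2+\nu\zeta,\qquad\lambda=\pm\delta,\quad0<\delta\le\beta/2 .$$

The process then enters an absorbing state with zero rewards and zero features. The Gaussian tails are removed in Step 4. The policy class is

$$\pi_\omega(a^1,a^2)=\tfrac14\big(1+\tfrac14a^1\sin\omega\big)\big(1+\tfrac14a^2\cos\omega\big).$$

It satisfies Assumption 2, and the two signs of $\lambda$ give $J_\pm(\omega)=\frac14(\pm\delta\sin\omega+\beta\cos\omega)$. For every $\omega$,

$$J_+'(\omega)^2+J_-'(\omega)^2=\tfrac18(\delta^2\cos^2\omega+\beta^2\sin^2\omega)\ge\delta^2/8 .$$

Also $J'_\pm(0)=\pm\delta/4$. In either task, no output has squared error below $\delta^2/16$ for both signs. We let the designated agent send one extra *test bit*, which says whether its output achieves this accuracy for $\lambda=+\delta$.

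On $[-\frac12,\frac12]$, both objectives satisfy the hypothesis of Corollary 1 with $\kappa=2$.

*Step 2: adaptive exploration.* An agent can simulate its episodes from the passive data (6) by rejection sampling, as in [22]. It takes an unused triple $(x,a,y)$ and draws $(a^1,a^2)$ from its current rule at $x$. If $a^1=a$, it accepts the episode with reward $y+\beta a^2$. Otherwise it discards the attempt and tries again.

Each attempt succeeds with probability $1/2$, whatever the state and the chosen action. Accepted episodes thus have the correct law. By Hoeffding's inequality, $8n$ triples yield $n$ episodes except with probability $e^{-2n}$. If the data run out, or an episode falls outside the admissible ranges, the agent substitutes an arbitrary admissible episode. The bit budget is then always respected.

*Step 3: information in the passive model.* We choose the prior according to the largest term of $\Gamma$. Each $v^i$ has law $\mathcal N(0,\rho^2I_p/p)$.

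| Largest term | Vectors $v^i$ | $p$ | $\rho$ | $\nu$ |
|---|---|---|---|---|
| $\sigma^2$ | zero | $2\bar n+2$ | $0$ | $\sigma/4$ |
| $Z^2/n$ | independent | $2\bar n+2$ | $Z/(4\sqrt p)$ | $\sigma/4$ |
| $W^2/(Nn)$ | equal | $2N\bar n+2$ | $W/(4\sqrt p)$ | $\sigma/4$ |
| $W^2/(n+B)$ | equal | $2(\bar n+B+14)$ | $W/(4\sqrt p)$ | $\min\{\sigma/4,\rho/2\}$ |

In the first row, the complete data have Fisher information $N\bar n/\nu^2$.

For the next two rows, consider $l$ samples that share one vector $v$, with $p=2l+2$. Given $(X,a)$, the vector $y$ is normal with mean $\lambda a$ and covariance at least $\rho^2XX^\top/p$. The inverse Wishart formula gives $\mathbb E(XX^\top)^{-1}=I/(p-l-1)$, so the information is at most $2l/\rho^2$. We use $l=\bar n$ for each agent in the second row, and $l=N\bar n$ in the third. In both rows the total is at most $2N\bar n/\rho^2$.

In the last row, Lemma 5 bounds the information in the transcript by $CN\bar n/\rho^2$.

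The largest term is at least $\Gamma/4$. In every case, the information is therefore at most $I=CNn/\Gamma$, uniformly in $\lambda$. By the Cauchy–Schwarz inequality, the derivative in $\lambda$ of the relevant density has $L^1$ norm at most $\sqrt I$. The laws of the test bit at $\lambda=\pm\delta$ thus differ by at most $\delta\sqrt I$ in total variation. We choose

$$\delta=\min\{\beta/2,\ 1/(10\sqrt I)\}.$$

*Step 4: truncation.* Condition the prior on $\max_i\|v^i\|\le2\rho$. Condition each initial state on $\|x\|\le2\sqrt p$ and $\max_i|\langle x,v^i\rangle|\le R_{\max}/3$. Condition the noise on $|\nu\zeta|\le R_{\max}/3$.

These conditions are symmetric, so $J_\pm$ are unchanged. Assumption 1 and the feature normalization now hold. Assumption 4 holds with $\theta^i=2\sqrt p\,v^i$, taking $\bar\theta=0$ in the second row and $\bar\theta=\theta^1$ in the others. Indeed, the residual has $L^2$ norm at most $\delta+\beta+\nu\le\sigma$.

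We have $p\ge n$ and $\rho^2,\nu^2\le\Gamma$. By Gaussian tail bounds, truncation and simulation together change the law of the execution by at most

$$Ne^{-2n}+2Nn\,e^{-cn}+4N^2n\,e^{-cR_{\max}^2/\Gamma}\le1/20$$

in total variation, for each sign.

In the truncated instances, the two laws of the test bit are therefore within $1/5$. The two success probabilities sum to at most $6/5$. For one sign, and hence for one instance in the support of the prior, the squared error is at least $\delta^2/16\ge\varepsilon_\star$ with probability at least $2/5$.

The last assertion uses only the first and last rows. There the reward laws are identical, and the coordinator may know $v$. $\square$

*Proof of Corollary 1.* The exact projected step contracts the distance to the stationary point $\omega^\star$ by the factor $1-1/\kappa$. Each gradient error adds at most $\sqrt\varepsilon/(2\kappa L)$ in $L^2$. Thus

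$$\|\omega_K-\omega^\star\|_{L^2}\le De^{-K/\kappa}+\sqrt\varepsilon/(2L)\le\sqrt\varepsilon/L ,$$

and $L$-smoothness gives the claim. $\square$

*Proof of Corollary 2.* Split the stream into $N=\lceil T/M\rceil$ blocks of at most $n=M$ episodes. Treat each block as an agent that receives the memory state and passes it on, so that $B=2M$. Theorem 2 with $Z=0$ gives the lower bound. For the converse, run the relay of Theorem 1 with $N=T$ and $n=1$, storing only the relayed message. $\square$

## Appendix E. Exponential Separation

*Proof of Theorem 3.* A state is $(t,x)$ with $x\in\mathbb F_2^p$. Call it *good* if $\langle x,v\rangle=0$ modulo $2$, and *bad* otherwise.

The initial vector is uniform among good vectors. The initial state also displays a *hint* $(l,v_l)$, with $l$ uniform in $\{1,\dots,p\}$. If the state is good and $a_t=a^\star_t$, the next vector is uniform among good vectors. Otherwise it is uniform among bad vectors. The reward is $1$ at time $H-1$ if the state is good and $a_{H-1}=a^\star_{H-1}$, and is $0$ in all other cases.

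An episode is rewarded exactly when its actions are $a^\star$. For a policy that depends only on time, the value at each stage is a constant times the indicator of a good state. With $y=\sum_lx_lv_l$ computed over the integers, this indicator equals

$$1-y_++2\sum_{l=1}^{p-1}(-1)^{l+1}(y-l)_+ ,$$

which is the stated network.

*Part 1.* The agents pass along a partly filled copy of $v$, using $2p$ bits, and a candidate action sequence, using $H$ bits. Each agent handles at most $4p+2H\le5p$ bits.

After $\lceil p\ln(10p)\rceil$ hints, all of $v$ is known with probability at least $0.9$. Each later agent plays the candidate. If it gets no reward, it flips the action preceding the first bad state, or the last action if no state was bad. This lengthens the correct prefix, so $H$ further agents suffice.

*Part 2.* Draw $a^\star$ and $v\ne0$ uniformly and independently. For now, fix $a^\star$ and the public coins.

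Give each agent a pool of $nH$ good and $nH$ bad vectors. The pool is a matrix $X$ with $2nH$ rows, uniform subject to $Xv=z_0$ for a fixed $z_0$. Draw the hint indices from the public coins, and let the coordinator send the $n$ hint bits.

The agent's episodes can now be generated from its pool, its hints and $a^\star$. Indeed, a state is good exactly when all earlier actions of the episode agree with $a^\star$. We add one final bit that says whether the output equals $a^\star$. Each local transcript then takes at most $2^{B+n+2}$ values.

Replace the pools, one agent at a time, by unconstrained uniform matrices. As in Lemma 5, a local transcript $j$ has probability $f_j(X)b_j(v)$, with both factors in $[0,1]$. Given $j$ and $v$, the rest of the transcript does not depend on $X$.

Relative to the uniform law, the constrained law has density $\sum_u(-1)^{u^\top(Xv+z_0)}$, where $u$ ranges over $\mathbb F_2^{2nH}$. Write $\hat f_j$ for the Walsh coefficients of $f_j$. The replacement changes $\mathbb Ef_j(X)$ by at most

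$$\sum_{u\ne0}|\hat f_j(uv^\top)|\le2^{nH}\Big(\sum_{u\ne0}\hat f_j(uv^\top)^2\Big)^{1/2}.$$

The matrices $uv^\top$ are distinct for distinct pairs of nonzero $u$ and $v$. By Parseval's identity and Jensen's inequality, the right side has mean at most $2^{nH}(2^p-1)^{-1/2}$ over $v$. One replacement thus changes the law of the transcript by at most

$$2^{B+n(H+1)+2-p/2}\le4\cdot2^{-p/4}\le2^{-2H}$$

in total variation.

After all $N$ replacements, every observed vector is fresh and uniform, and $a^\star$ enters only through the rewards. Until a reward is found, the execution agrees with one in which all rewards are zero. That execution is independent of $a^\star$. It tries at most $Nn$ sequences and outputs one more. The success probability in the original problem, averaged over the family, is therefore at most

$$(Nn+1)2^{-H}+N2^{-2H}\le3Nn\,2^{-H}.\qquad\square$$
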